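# Local polynomial regression on the torus without mixed terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local sine polynomial of Di Marzio, Panzera and Taylor contains no mixed terms. We study the rates it allows on the torus of dimension $d\ge2$. With nonnegative even product kernels, no degree $p\ge2$ gives a mean squared error of smaller order than $n^{-8/(8+d)}$ at one fixed trigonometric polynomial. We prove this for lattice designs and, under a stability condition, for uniform random designs. In contrast, with one explicit nonnegative non-product kernel, the same polynomial attains the minimax rate for every Hölder smoothness $s\ge2$, provided that the degree is large enough and the design density is positive and at most two derivatives rougher. For $d\ge3$ and analytic regression functions and densities, it attains the minimax rate $(\log n)^d/n$ with $O(\log n)$ coefficients.

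*MSC:* 62G08, 62G20

## 1. Introduction

A regression on $d$ angles, such as wind directions at several stations, has a torus as its design space. Di Marzio et al. (2009), hereafter DPT, estimate the regression function $m$ at $\boldsymbol\theta$ by the intercept of a locally weighted least squares fit of

$$\beta_0+\sum_{j=1}^d\sum_{t=1}^p\beta_{jt}\sin^t(\cdot-\theta_j),\tag{1}$$

with a product of circular kernels as weight. They analyse the cases $p=1$ and $d=1$. The recent toroidal estimators of Im and Jeon (2026) also have degree at most one, and mean squared error of order $n^{-4/(4+d)}$.

The remaining case, $d\ge2$ and $p\ge2$, does not follow from the Euclidean theory of Stone (1980) and Ruppert and Wand (1994), because (1) is additive. It has $dp+1$ coefficients, against $\binom{d+p}{p}$ for a full polynomial: 41 against 1001 when $d=10$ and $p=4$. The closest work appears to be that of Park and Seifert (2010), who apply smooth backfitting on a small rectangle. They obtain the rate $n^{-8/(9+d)}$ for $d\le8$, and identify a fourth-order bias involving the derivatives $\partial_j^2\partial_k^2m$. Okuno and Shimodaira (2020) and Cao et al. (2022) reach optimal rates with few coefficients, but they regress on powers of the distance, which are not additive beyond the square.

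Here we (i) prove a ceiling for product weights which is uniform over kernels and degrees, and (ii) construct a single weight under which (1) has the same order as the full polynomial, for every $p$. The difficulty in (i) is that the kernels may change shape with $n$ and the degree may grow, so no scaling argument is available. The difficulty in (ii) is that the omitted terms interact with the unknown design density.

Section 2 introduces the weights, Section 3 gives the rates, and Section 4 works through an example. Proofs are in the Appendix.

## 2. Weight functions

### 2.1. Definitions

Throughout, $d\ge2$, $p\ge1$ and $R(g):=\int g^2$. The torus is identified with $(-\pi,\pi]^d$, and $\sin\boldsymbol\psi$ is taken coordinatewise. Let $\mathcal A_p$ be the space of functions (1) with $\boldsymbol\theta=\mathbf 0$. A *weight* is a probability density $w$ on the torus, and $\boldsymbol\Psi$ denotes a random vector with this density. It is a *product weight* if $w(\boldsymbol\psi)=\prod_jK_j(\psi_j)$ for even densities $K_j$, which need not be equal.

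**Definition 1** (*Equivalent kernel and order*). Let $Q\in\mathcal A_p$ satisfy $\int Qaw=a(\mathbf 0)$ for all $a\in\mathcal A_p$. We call $wQ$ the equivalent kernel. Its order is the largest $r$ such that

$$\mathsf E[Q(\boldsymbol\Psi)P(\sin\boldsymbol\Psi)]=P(\mathbf 0)$$

for every $d$-variate polynomial $P$ of total degree less than $r$. We also put

$$k(\boldsymbol\psi):=\max\Big\{a^2(\boldsymbol\psi):a\in\mathcal A_p,\ \int a^2w=1\Big\},$$

so that $k(\mathbf 0)=Q(\mathbf 0)=\int Q^2w$.

**Remark 1.** If $w(-\boldsymbol\psi)=w(\boldsymbol\psi)$, the order is at most

$$r_p:=2\lfloor p/2\rfloor+2.$$

Indeed $Q$ is even, so $Q|\sin\boldsymbol\psi|^2$ has degree at most $r_p$. It vanishes at the origin, yet has positive integral against $wQ$. The same bound holds when all mixed terms are fitted.

A *profile* is a bounded probability density $K$ on $[-1,1]^d$. For $0<h\le1/2$ it generates the weight

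$$w_h(\boldsymbol\psi):=h^{-d}K(h^{-1}\sin\boldsymbol\psi)\prod_{j=1}^d(\cos\psi_j)_+.\tag{2}$$

Then $\boldsymbol U:=h^{-1}\sin\boldsymbol\Psi$ has density $K$. We regard members of $\mathcal A_p$ as additive polynomials in $\boldsymbol U$. Neither the order nor $k(\mathbf 0)$ depends on $h$.

### 2.2. The pyramid kernel

**Definition 2** (*Pyramid kernel*). With $\nu:=\max(d,3)$, the pyramid kernel is the profile

$$K(\boldsymbol u)\propto|u_1|^{\nu-d}\prod_{j=2}^d\Big(1-\frac{u_j^2}{u_1^2}\Big)^{(\nu-3)/2}\quad\text{if }\max_{j\ge2}|u_j|<|u_1|<1,$$

and $K(\boldsymbol u)=0$ otherwise.

For $d=3$ this is the uniform density on two pyramids with a common apex at the origin.

**Proposition 1.** *For the pyramid kernel:*

(i) *for every polynomial $P$ and every $j$, $\mathsf E[P(\boldsymbol U)\mid U_j]$ is a polynomial in $U_j$ of degree at most $\deg P$;*

(ii) *for every $p$, the order is $r_p$, and $k(\mathbf 0)=\binom{\ell+\nu/2}{\ell}^2=O(p^\nu)$, where $\ell=\lfloor p/2\rfloor$.*

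**Proof.** See Appendix. □

**Remark 2.** On the pyramid, $|u_1|$ acts as a radius, so (ii) rests on the same mechanism as radial regression. Property (i) is what controls the other coordinates under a non-uniform design. Such polynomial regressions are familiar from the study of canonical variates; see Buja (1990).

The irregularity at the origin cannot be avoided.

**Proposition 2.** *If a profile is positive and $j\ge1$ times continuously differentiable near the origin, then its order is $O(p^{1/(2j)})$ as $p\to\infty$.*

**Proof.** See Appendix. □

## 3. Rates of convergence

Let $Y_i=m(\boldsymbol\Theta_i)+\sigma\varepsilon_i$, $i=1,\dots,n$. Here $\sigma>0$, and the $\varepsilon_i$ are i.i.d. with zero mean and unit variance, independently of the design. Let $\hat m(\boldsymbol\theta)$ be the intercept obtained by fitting (1) with weights $w(\boldsymbol\Theta_i-\boldsymbol\theta)$. Both $w$ and $p$ are non-random, but may depend on $n$.

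Write $\mathsf{MSE}$ for the mean squared error given the design, set to $\infty$ when the fit is not unique. Our risk is

$$\mathcal R:=\mathsf E\min(1,\mathsf{MSE}).$$

Without the truncation, lower bounds could be vacuous, since the unconditional variance can be infinite (Seifert and Gasser, 1996).

Fix $A\ge2(2\pi)^d$. For $s\ge2$ and $\alpha>0$, let $\mathcal H(s,\alpha)$ be the class of pairs $(m,f)$ such that $f$ is a density, $f\ge1/A$, and the Hölder norms satisfy $\|m\|_{C^s}\le1$ and $\|f\|_{C^\alpha}\le A$. In suprema over such pairs, the design is i.i.d. from $f$.

### 3.1. Fitting with product kernels

**Theorem 1.** *Let $w$ be a product weight, let $p\ge2$, and take*

$$m(\boldsymbol\psi)=\binom d2^{-1}\sum_{i<j}\sin^2(\psi_i-\theta_i)\sin^2(\psi_j-\theta_j).$$

*Assume either that*

(a) *the design is the equispaced lattice of $n=N^d$ points, and $\boldsymbol\theta$ is one of them; or that*

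(b) *the design is i.i.d. uniform, and $k(\mathbf 0)R(wk)\le\Gamma n$.*

*Then*

$$\mathcal R\ge c\,n^{-8/(8+d)},$$

*where $c>0$ depends only on $d$, $\sigma$ and, in case* (b), $\Gamma$.

**Proof.** See Appendix. □

**Corollary 1.** *If each $K_j$ is nonincreasing on $[0,\pi]$, then $k(\mathbf 0)R(wk)\le C_d\,p^6R(w)$. For such kernels, the bound of Theorem 1 holds under the uniform random design whenever $p^6R(w)=O(n)$.*

**Proof.** See Appendix. □

**Remark 3.** The corollary covers the von Mises, wrapped normal, wrapped Cauchy and uniform kernels. For fixed $p$, its condition follows from the assumption $R(w)/n\to0$ in Theorem 3 of DPT. We make no claim for signed kernels, or for random designs when the condition in (b) fails.

The ceiling is reached already at degree two.

**Theorem 2.** *For $p=2$ and the product of von Mises kernels with concentration $\kappa=n^{2/(8+d)}$,*

$$\sup_{\mathcal H(4,2)}\mathcal R=O\big(n^{-8/(8+d)}\big).$$

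**Proof.** See Appendix. □

### 3.2. Fitting with the pyramid kernel

**Theorem 3.** *Fix $p\ge1$, $s\ge2$ and $\alpha>0$, and put $\rho:=\min(s,\alpha+2,r_p)$.*

(i) *For the pyramid kernel with $h=\frac12n^{-1/(2\rho+d)}$,*

$$\sup_{\mathcal H(s,\alpha)}\mathcal R=O\big(n^{-2\rho/(2\rho+d)}\big).$$

(ii) *For every fixed profile with $K(-\boldsymbol u)=K(\boldsymbol u)$, there is $c>0$ such that this supremum is at least $c\,n^{-2\rho/(2\rho+d)}$ for all $h\in[n^{-1/d},1/2]$.*

**Proof.** See Appendix. □

Thus, when $r_p\ge s$ and $\alpha\ge s-2$, the additive fit attains the minimax rate $n^{-2s/(2s+d)}$ of Stone (1980), although $m$ need not be additive.

Now let $\mathcal G(\tau)$ be the class of pairs $(m,f)$ such that $f\ge1/A$ is a density, and both functions extend holomorphically to $\{\max_j|\operatorname{Im}\psi_j|<\tau\}$, with $|m|\le1$ and $|f|\le A$ there.

**Theorem 4.** *For every $\tau>0$ there are constants $h,\lambda>0$ such that the pyramid kernel, with bandwidth $h$ and degree $p=\lceil\lambda\log n\rceil$, gives*

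$$\sup_{\mathcal G(\tau)}\mathcal R=O\big\{(\log n)^{\max(d,3)}/n\big\}.$$

*Under normal errors, every estimator has maximum risk at least $c(\log n)^d/n$ over $\mathcal G(\tau)$ for large $n$.*

**Proof.** See Appendix. □

For $d=2$ the two bounds differ by one logarithm.

## 4. A worked example

Take $d=2$, a uniform design and $m(\boldsymbol\theta)=\cos2\theta_1\cos2\theta_2$. For a product of two copies of a nonnegative kernel $K_\kappa$, write $\gamma_2(\kappa):=\int K_\kappa(u)\cos2u\,\mathrm du$. By (4) below, the bias of the equivalent kernel is exactly

$$-\{1-\gamma_2(\kappa)\}^2\,m(\boldsymbol\theta),$$

whatever the degree $p\ge2$.

The pyramid kernel is $K(\boldsymbol u)=\frac34|u_1|$ on $|u_2|<|u_1|<1$. For $p=4$ it has

$$Q=\tfrac{35}{64}\,(35-126u_1^2+99u_1^4).$$

Here $\mathsf E[QU_1^2U_2^2]=\frac13\mathsf E[QU_1^4]=0$, so the fitted term $u_1^4$ stands in for the omitted term $u_1^2u_2^2$. The corresponding bias is zero for every $h$.

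## Appendix

By rotation we take $\boldsymbol\theta=\mathbf 0$. The positive constants $c,C$ may change from line to line.

We begin with product weights. Let $p\ge2$, and let $x_1,\dots,x_d$ be independent symmetric variables in $[-1,1]$, each with at least $p+1$ support points. In the application $x_j=\sin\Psi_j$. Put $\eta_j:=\mathsf Ex_j^2$. Let $q_j$ be the polynomial of degree at most $p$ with $\mathsf E[q_j(x_j)P(x_j)]=P(0)$ whenever $\deg P\le p$. It is even, with $\mathsf Eq_j=1$ and $\mathsf Eq_j^2=q_j(0)$. Independence gives

$$Q=1+\sum_j\{q_j(x_j)-1\},\tag{3}$$

and therefore

$$\mathsf E[Qx_i^2x_j^2]=-\eta_i\eta_j,\qquad i\ne j.\tag{4}$$

The first lemma says that a fixed amount of the equivalent kernel stays at the scale of the weight, however large $p$ is.

**Lemma 1.** *With $S:=\{x_j^2\le32d^2\eta_j\text{ for all }j\}$, we have $\mathsf E[|Q|\mathbb 1_S]\ge1/(4d+4)$.*

**Proof.** Put $\epsilon:=1/(4d)$ and $I_j:=\{x_j^2\le2\eta_j/\epsilon^2\}$. Then $S=\bigcap_jI_j$ and $\mathsf P(I_j)\ge1-\epsilon^2/2$. Dropping the index $j$, we first show that

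$$\mathsf E[q_+\mathbb 1_I]\ge1-2\epsilon.\tag{5}$$

If $q(0)\le1+\epsilon^2$, then $\mathsf E|q-1|\le\epsilon$, and (5) follows.

Suppose instead that $q(0)>1+\epsilon^2$. We use the classical arguments of Gaussian quadrature (Szegő, 1975, Ch. III). Regard $q$ as a polynomial of degree at most $\ell=\lfloor p/2\rfloor$ in $v=x^2$. Then $\mathsf E[qvP(v)]=0$ whenever $\deg P<\ell$.

If $q$ had fewer than $\ell$ sign changes on $(0,\infty)$, we could take $P$ with exactly those zeros. Then $qvP$ would have constant sign and zero mean, so $q$ would vanish at all positive support points of $v$. There are at least $\ell$ of these, so they would be $\ell$ simple zeros, a contradiction. Hence

$$q=q(0)\prod_{i=1}^{\ell}(1-v/v_i),\qquad0<v_1<\dots<v_\ell.$$

A polynomial $P$ of degree at most $2\ell$ differs from its interpolant at $v_0=0,v_1,\dots,v_\ell$ by $vq$ times a polynomial of degree less than $\ell$. Thus $\mathsf EP(v)=\sum_i\lambda_iP(v_i)$ for fixed numbers $\lambda_i$. Taking squared Lagrange polynomials gives $\lambda_i\ge0$, and taking $P=q$ gives $\lambda_0=1/q(0)$. Taking $P=1$ and $P=v$ now yields

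$$\eta\ge(1-\lambda_0)v_1\ge\epsilon^2v_1/2,$$

so $\{v\le v_1\}\subset I$.

Finally, $P_0:=\prod_{i\ge2}(1-v/v_i)$ lies in $(0,1]$ on $[0,v_1]$, and $qP_0\le0$ beyond $v_1$. Therefore $1=\mathsf E[qP_0]\le\mathsf E[q_+\mathbb 1_I]$, which proves (5).

Now let $\mathsf E'$ denote expectation given $S$, under which the coordinates remain independent. Put $\delta:=\mathsf E'|Q|$ and $\mu_j:=\mathsf E'q_j$. By (3),

$$\sum_j\mu_j\le d-1+\delta,\qquad q_j-\mu_j=\mathsf E'[Q\mid x_j]-\mathsf E'Q.$$

Hence $\mathsf E'(q_j-\mu_j)_+=\frac12\mathsf E'|q_j-\mu_j|\le\delta$, and (5) gives $(\mu_j)_+\ge1-2\epsilon-\delta$. Either $\delta\ge1-2\epsilon$, or summing over $j$ gives $d-1+\delta\ge d(1-2\epsilon-\delta)$. In both cases $\delta\ge1/(2d+2)$. Since $\mathsf P(S)\ge1/2$, the lemma follows. □

Next consider any weight $w$ and an i.i.d. design with $1/A\le f\le A$. Put $W:=w/\int wf$ and $D:=dp+1$. Let $\boldsymbol X$ be the vector of an orthonormal basis of $\mathcal A_p$ in $L^2(Wf)$, and let $\boldsymbol e:=\boldsymbol X(\mathbf 0)$. Then $W\le Aw$ and $1\le|\boldsymbol X|^2\le A^2k$.

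Let $\varphi^*$ be the projection of a bounded function $\varphi$ on $\mathcal A_p$ in this space. Then $\varphi^*(\mathbf 0)=\int L\varphi$, where $L:=Wf\boldsymbol e^{\mathsf T}\boldsymbol X$. For uniform $f$ we have $L=wQ$. With subscript $i$ denoting evaluation at $\boldsymbol\Theta_i$, put

$$\boldsymbol G:=\frac1n\sum_iW_i\boldsymbol X_i\boldsymbol X_i^{\mathsf T},\qquad\boldsymbol g_\varphi:=\frac1n\sum_iW_i\boldsymbol X_i(\varphi_i-\varphi_i^*),\qquad Z_\varphi:=\boldsymbol e^{\mathsf T}\boldsymbol G^{-1}\boldsymbol g_\varphi,$$

with $Z_\varphi:=0$ if $\boldsymbol G$ is singular. When $\boldsymbol G$ is nonsingular, $\hat m(\mathbf 0)=\sum_il_iY_i$ with $l_i=n^{-1}W_i\boldsymbol X_i^{\mathsf T}\boldsymbol G^{-1}\boldsymbol e$. Writing $b:=m^*(\mathbf 0)-m(\mathbf 0)$, we then have

$$\sum_il_i\varphi_i=\varphi^*(\mathbf 0)+Z_\varphi,\qquad\mathsf{MSE}=(b+Z_m)^2+\sigma^2\sum_il_i^2.\tag{6}$$

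The next lemma transfers lower bounds from $L$ to the estimator. It combines the unbiasedness of determinant-weighted least squares (see Dereziński et al., 2022) with a second moment bound.

**Lemma 2.** *Suppose that $k(\mathbf 0)R(wk)\le\Gamma n$ and $|m|\le1$. Let $S$ be a set, of Lebesgue measure $|S|$, with $\int_S|L|\ge\delta>0$. Then*

$$\mathcal R\ge c\min(1,b^2)\quad\text{and}\quad\mathcal R\ge c\min\{1,1/(n|S|)\},$$

*where $c$ depends only on $A,\Gamma,\sigma,\delta$.*

**Proof.** We may assume $n\ge D$, since otherwise $\mathcal R=1$. Write $(n)_j$ for the falling factorial. Let $\boldsymbol B_i=\boldsymbol y_i\boldsymbol z_i^{\mathsf T}$ be i.i.d. $D\times D$ matrices with mean $\boldsymbol I$, and suppose $\gamma:=\mathsf E|\boldsymbol y_1|^2|\boldsymbol z_1|^2<\infty$. We claim that $\Lambda:=\det(\sum_i\boldsymbol B_i)/(n)_D$ satisfies

$$\mathsf E\Lambda=1,\qquad\mathsf E\Lambda^2\le\exp(3\gamma/n).\tag{7}$$

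By the Cauchy–Binet formula, $\Lambda$ is the average of $\xi_J/D!$ over the index sets $J$ of size $D$, where $\xi_J$ is the coefficient of $\prod_{i\in J}t_i$ in $\det(\sum_{i\in J}t_i\boldsymbol B_i)$. This coefficient is multilinear in the matrices. Conditioning on those in a subset $J_0$ of size $j$ therefore replaces the others by $\boldsymbol I$, and gives

$$(D-j)!\,\det(\boldsymbol z_i^{\mathsf T}\boldsymbol y_{i'})_{i,i'\in J_0}.$$

The case $j=0$ shows that $\mathsf E\Lambda=1$. The last determinant is at most $\prod_{i\in J_0}|\boldsymbol y_i||\boldsymbol z_i|$ in modulus. The proportion of pairs $(J,J')$ with exactly $j$ common indices is at most $\binom Dj(D)_j/(n)_j$. Conditioning on the common indices, and using $(n)_j\ge(n/3)^j$, we obtain

$$\mathsf E\Lambda^2\le\sum_{j=0}^D\frac{\gamma^j}{j!\,(n)_j}\le\exp(3\gamma/n).$$

Now let $|\varphi|\le1$, so that $|\varphi-\varphi^*|\le2|\boldsymbol X|$. Apply (7) with $\boldsymbol y=W\boldsymbol X$, first to $\boldsymbol z=\boldsymbol X$ and then to $\boldsymbol z=\boldsymbol X+(\varphi-\varphi^*)\boldsymbol e$. In both cases the mean is $\boldsymbol I$, and

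$$\gamma\le9|\boldsymbol e|^2\int W^2|\boldsymbol X|^4f\le Cn.$$

If $\Lambda$ is the first normalized determinant, the second is $\Lambda(1+Z_\varphi)$, by the formula for a rank-one update. Both vanish when $\boldsymbol G$ is singular. Thus $\mathsf E[\Lambda Z_\varphi]=0$, and $\Lambda$ and $\Lambda Z_\varphi$ have bounded second moments. For any number $t$ and event $\mathcal E$, the Cauchy–Schwarz inequality gives

$$|t|=|\mathsf E[\Lambda(t+Z_\varphi)]|\le C\,\mathsf E[(t+Z_\varphi)^2\mathbb 1_{\mathcal E}]^{1/2}+C(1+|t|)\,\mathsf P(\mathcal E^c)^{1/2}.$$

First take $\varphi=m$, $t=b$ and $\mathcal E=\{\mathsf{MSE}\le1\}$. Since $\mathsf P(\mathcal E^c)\le\mathcal R$, (6) gives $|b|\le C(1+|b|)\mathcal R^{1/2}$, which is the first assertion.

Next take $\varphi=\operatorname{sign}(L)\mathbb 1_S$ and $t=\varphi^*(\mathbf 0)\ge\delta$. Let $\mathcal E$ be the event that $\mathsf{MSE}\le1$ and that $S$ contains at most $An|S|/\epsilon$ design points. Markov's inequality gives $\mathsf P(\mathcal E^c)\le\mathcal R+\epsilon$. On $\mathcal E$, (6) gives $(t+Z_\varphi)^2\le An|S|\,\mathsf{MSE}/(\epsilon\sigma^2)$. Hence

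$$\frac\delta{1+\delta}\le C(n|S|\mathcal R/\epsilon)^{1/2}+C(\mathcal R+\epsilon)^{1/2}.$$

Choosing $\epsilon$ small proves the second assertion. □

**Proof of Theorem 1.** In case (a), let $\boldsymbol\Psi$ range over the lattice with probabilities proportional to $w$. If the fit is not unique, then $\mathcal R=1$. Otherwise the variables $x_j=\sin\Psi_j$ satisfy the conditions preceding (3), as they also do in case (b). By (4), the bias of the equivalent kernel is $-B$, where

$$B:=\binom d2^{-1}\sum_{i<j}\eta_i\eta_j\le1.$$

Multiplying the inequalities $\eta_i\eta_j\le CB$ over the pairs in a set $J$ gives

$$\prod_{j\in J}\eta_j^{1/2}\le CB^{|J|/4},\qquad|J|\ge2.\tag{8}$$

In case (a), $-B$ is the exact bias, and the coefficient of $Y_i$ in the estimator is $\mathsf P(\boldsymbol\Psi=\boldsymbol\Theta_i)Q(\boldsymbol\Theta_i)$. We may suppose that $B\le n^{-4/(8+d)}$. By (8), the number of design points in the set $S$ of Lemma 1 is then at most

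$$C\prod_j(1+N\eta_j^{1/2})\le C(N+nB^{d/4})\le Cn^{8/(8+d)},$$

where we used $1/d\le8/(8+d)$. Lemma 1 and the Cauchy–Schwarz inequality show that the variance is at least $cn^{-8/(8+d)}$.

In case (b), (8) gives $|S|\le CB^{d/4}$. Lemmas 1 and 2 yield first $B\le C\mathcal R^{1/2}$, and then $\mathcal R\ge c\min\{1,n^{-1}\mathcal R^{-d/8}\}$. The result follows. □

**Proof of Corollary 1.** Write $K_j$ as a mixture of uniform densities on $[-T,T]$, with $0<T\le\pi$ random. Put $a:=\sin\min(T,\pi/2)\ge T/\pi$. For $\deg P\le p$ and $|u|\le T$, expansion in Legendre polynomials gives

$$P^2(\sin u)\le\frac{(p+1)^2}{2a}\int_{-a}^aP^2\le\frac{\pi(p+1)^2}{2T}\int_{-T}^TP^2(\sin v)\,\mathrm dv.$$

Averaging over $T$ shows that the univariate version of $k$ satisfies $k_j(u)\le\pi(p+1)^2/\mathsf P(T\ge|u|)$.

The denominator is at least $2|u|K_j(u)$ almost everywhere. It is also at least $1/2$ for $|u|\le u_0:=1/\{8R(K_j)\}$, because $\int_{-u_0}^{u_0}K_j\le1/2$ by the Cauchy–Schwarz inequality. Splitting the integral at $u_0$ gives $R(K_jk_j)\le8\pi^2(p+1)^4R(K_j)$. It remains to use $k_j(0)\le\pi(p+1)^2$ and $k=1+\sum_j(k_j-1)\le\sum_jk_j$. □

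**Proof of Proposition 1.** We can write $\boldsymbol U=U_1(1,T_2,\dots,T_d)$ with independent variables on $[-1,1]$. The density of $U_1$ is $\nu|u|^{\nu-1}/2$, and that of $T_j$ is proportional to $(1-t^2)^{(\nu-3)/2}$. Thus $\mathsf E[P(\boldsymbol U)\mid U_1=u]$ is a polynomial of degree at most $\deg P$, whose value at $0$ is $P(\mathbf 0)$.

For $j\ge2$, averaging over the other $T_i$ reduces $P$ to a polynomial in $(U_1,U_j)$ of no larger degree. This pair has density proportional to $|u_1|(u_1^2-u_j^2)^{(\nu-3)/2}$ on $|u_j|<|u_1|<1$. Hence, given $U_j=y$, the variable $U_1$ is symmetric and

$$U_1^2=y^2+(1-y^2)V,$$

where the density of $V$ is proportional to $v^{(\nu-3)/2}$ on $(0,1)$, whatever $y$ is. This proves (i).

Let $q$ represent evaluation at $0$ on polynomials in $U_1$ of degree at most $p$. Being even, it does so on all degrees below $r_p$. By the first paragraph, $\mathsf E[q(U_1)P(\boldsymbol U)]=P(\mathbf 0)$ whenever $\deg P<r_p$. So $Q=q(U_1)$, and the order is $r_p$ by Remark 1.

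With $a=\nu/2-1$, the even orthogonal polynomials of $U_1$ are the Jacobi polynomials $P_i^{(a,0)}(1-2u^2)$. They have squared norm $(a+1)/(2i+a+1)$ and value $\binom{i+a}i$ at $u=0$ (Szegő, 1975, Ch. IV). Therefore

$$k(\mathbf 0)=\sum_{i=0}^\ell\frac{2i+a+1}{a+1}\binom{i+a}i^2=\binom{\ell+a+1}\ell^2,$$

the sum being telescopic. □

**Proof of Proposition 2.** Choose a smooth $\chi$ with small support, $\chi(0)=1$ and $\int\chi=0$. Then $\varphi(\boldsymbol u):=\prod_i\chi(u_i)/K(\boldsymbol u)$, extended by zero, is $C^j$. Since $Q$ is additive and $d\ge2$, we have $\int KQ\varphi=0$.

Suppose that the order is at least $r$. Jackson's theorem provides $P$ of degree less than $r$ with $|\varphi-P|\le Cr^{-j}$ on the cube. Hence

$$1/K(\mathbf 0)=(\varphi-P)(\mathbf 0)-\int KQ(\varphi-P)\le Cr^{-j}\{1+k(\mathbf 0)^{1/2}\}.$$

Comparison with the uniform density on a small centred cube gives $k(\mathbf 0)=O(p)$, because the orthonormal Legendre polynomials are bounded at $0$. Thus $r^j=O(p^{1/2})$. □

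For the upper bounds we need a standard stability estimate, in the manner of Cohen et al. (2013).

**Lemma 3.** *With $H:=\sup wk$, and constants depending only on $A$ and $\sigma$,*

$$\mathcal R\le2b^2+C\,\frac{k(\mathbf 0)}n\sup w\{1+(m-m^*)^2\}+2D^2\exp\{-cn/(D^3H)\}.$$

**Proof.** The entries of $W\boldsymbol X\boldsymbol X^{\mathsf T}$ have modulus and variance at most $CH$. By Bernstein's inequality, the last term bounds the probability that some entry of $\boldsymbol G-\boldsymbol I$ exceeds $D^{-3/2}/2$ in modulus. Outside this event $\|\boldsymbol G^{-1}-\boldsymbol I\|\le D^{-1/2}$, so

$$\sum_il_i^2\le\frac{2|\boldsymbol e|^2}n\sup W,\qquad Z_m^2\le2(\boldsymbol e^{\mathsf T}\boldsymbol g_m)^2+\frac{2|\boldsymbol e|^2|\boldsymbol g_m|^2}D.$$

The vector $\boldsymbol g_m$ has zero mean and covariance at most $n^{-1}\sup\{W(m-m^*)^2\}\boldsymbol I$. Now use (6). □

**Proof of Theorems 2 and 3(i).** For the von Mises weight put $h=\kappa^{-1/2}$, $\boldsymbol U=h^{-1}\sin\boldsymbol\Psi$ and $\rho=4$. Property (i) of Proposition 1 holds by independence. The order is four, because $wQ$ is even in each coordinate and every mixed monomial of degree at most three has an exponent equal to one.

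For both weights, $w(\boldsymbol\psi)\le Ch^{-d}\exp(-c|\boldsymbol\psi|^2/h^2)$, and the density of $\boldsymbol U$ is bounded below on a fixed cube. So, for polynomials in $\boldsymbol U$ of bounded degree, the $L^2(w)$ norm $\|\cdot\|$ is equivalent to the coefficient norm, uniformly in $h$. In particular $k(\mathbf 0)\le C$ and $H\le Ch^{-d}$. Also $|m-m^*|\le Ck^{1/2}$. By Lemma 3 it suffices to prove that $|b|\le Ch^\rho$.

Let $\Pi$ be the projection on $\mathcal A_p$ in $L^2(w)$. By property (i), the orthogonal polynomial of degree $t$ in $U_j$ is orthogonal to every $d$-variate polynomial of lower degree. For $1\le t_0<p$, those with $t_0<t\le p$ therefore span the orthogonal complement of $\mathcal A_{t_0}$ in $\mathcal A_p$. Consequently

$$\deg\Pi P\le\deg P\quad\text{for every polynomial }P.\tag{9}$$

Subtracting a member of $\mathcal A_1$ from $m$ leaves $b$ unchanged, so assume that $m$ and its gradient vanish at $\mathbf 0$. Taylor expansion in $\sin\boldsymbol\psi=h\boldsymbol u$ gives

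$$m=\sum_{2\le t<\rho}M_t+O(|\boldsymbol\psi|^\rho),\qquad\frac f{f(\mathbf 0)}=1+\sum_{1\le i<\rho-2}F_i+O(|\boldsymbol\psi|^{\rho-2}).$$

Here $M_t$ and $F_t$ are homogeneous polynomials of degree $t$ in $\boldsymbol u$, with coefficients $O(h^t)$. The remainder bounds hold on the whole torus, by boundedness. For $2\le t<\rho$ define recursively

$$a_t:=\Pi\Big(M_t+\sum_{i=1}^{t-2}F_i\Delta_{t-i}\Big),\qquad\Delta_t:=M_t-a_t,\qquad V_t:=\Delta_t+\sum_{i=1}^{t-2}F_i\Delta_{t-i}.\tag{10}$$

By (9) and induction, these polynomials have degree at most $t$ and coefficients $O(h^t)$. By construction $\Pi V_t=0$. Since $Q\in\mathcal A_p$ and $t$ is less than the order,

$$-a_t(\mathbf 0)=V_t(\mathbf 0)=\mathsf E[QV_t]=0.\tag{11}$$

Put $a:=\sum_ta_t$. Multiplying the two expansions gives

$$f(m-a)=f(\mathbf 0)\sum_tV_t+\zeta,\qquad\|\zeta\|\le Ch^\rho.$$

As $m^*-a\in\mathcal A_p$, it follows that

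$$\int wf(m^*-a)^2=\int wf(m-a)(m^*-a)=\int w\zeta(m^*-a).$$

Hence $\|m^*-a\|\le Ch^\rho$. By (11), $b=(m^*-a)(\mathbf 0)=O(h^\rho)$. □

**Proof of Theorem 3(ii).** Here $k$ is bounded on the support of $w_h$, and $R(w_h)\le Ch^{-d}\le Cn$. Lemma 2 applies with $S$ equal to this support and $\delta=1$, and gives $\mathcal R\ge c/(nh^d)$. It remains to find pairs $(m,f)$ with $|b|\ge ch^\rho$. Below, $\varphi$ is smooth with compact support in $(-1,1)^d$, and $\varphi(\boldsymbol u)$ is taken to be zero unless all $|\psi_j|<\pi/2$.

For uniform $f$, choose $\varphi$ with $\varphi(\mathbf 0)=0$ and $\int KQ\varphi\ne0$. Then $m=ch^s\varphi(\boldsymbol u)$ is admissible and has bias of exact order $h^s$.

By Remark 1, some nonconstant monomial $P$ of degree at most $r_p$ has $\int KQP\ne0$. With uniform $f$, the function $m=cP(\sin\boldsymbol\psi)$ has $|b|\ge ch^{r_p}$.

Finally, take $m=c\sin\psi_1\sin\psi_2$ and $f\propto1+t\varphi(\boldsymbol u)$. Then $b=ch^2J(t)$, where $J$ is smooth near $0$ and free of $h$. Differentiating the normal equations gives

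$$J'(0)=\int K\varphi Q\,\{u_1u_2-\Pi(u_1u_2)\}.$$

The factor multiplying $K\varphi$ is a nonzero polynomial, so $J'(0)\ne0$ for some $\varphi$. For small fixed $\epsilon$, both $t=0$ and $t=\epsilon h^\alpha$ are admissible, and one of them gives $|b|\ge ch^{\alpha+2}$.

Thus the supremum is at least $c\{h^{2\rho}+1/(nh^d)\}$, and minimizing over $h$ completes the proof. □

**Proof of Theorem 4.** Expansion in Legendre polynomials on a cube where $K$ is bounded below gives a constant $C_0\ge2$ such that

$$\sup_{[-1,1]^d}|P|\le C_0^{\,t}\|P\|\quad\text{if }\deg P\le t,\ t\ge1.\tag{12}$$

As functions of $\sin\boldsymbol\psi$ near the origin, $m$ and $f$ are holomorphic and bounded on a fixed polydisc. Put $\epsilon:=C_0^{-5}/2$. By Cauchy's estimate we can fix $h$ so small that $|M_t|,|F_t|\le\epsilon^t$ on $[-1,1]^d$ for all $t\ge1$.

Remove the affine part of $m$ as before, and run (10) for all $t\ge2$. Since $\Pi$ and $I-\Pi$ are contractions,

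$$\|\Delta_t\|\le\epsilon^t+\sum_{i=1}^{t-2}\epsilon^i\|\Delta_{t-i}\|,$$

so $\|\Delta_t\|\le(2\epsilon)^t$ by induction, whatever $p$ is. By (9) and (12), $|\Delta_t|\le C_0^{-4t}$ on the cube.

All the series therefore converge absolutely and uniformly, and $f(m-\sum_ta_t)=f(\mathbf 0)\sum_tV_t$ is orthogonal to $\mathcal A_p$. Hence $m^*=\sum_ta_t$, and $m-m^*=\sum_t\Delta_t$ has modulus at most one on the support of $w_h$. By (11), $\Delta_t(\mathbf 0)=0$ for $t\le p$, so $|b|\le C_0^{-4p}$.

Take $\lambda=1/(4\log C_0)$. Then $|b|\le1/n$, and (12) gives $H\le CC_0^{2p}\le Cn^{1/2}$. Lemma 3 and Proposition 1(ii) give the upper bound.

For the lower bound we use the usual two-point argument, with $f$ uniform. Let $D_N$ be the Dirichlet kernel with $N=\lfloor\log n/(4d\tau)\rfloor$, and put $\delta^2:=(2N+1)^d/n$. Compare $m_0=0$ with

$$m_1(\boldsymbol\psi)=\delta\prod_jD_N(\psi_j)/D_N(0).$$

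On the strip, $|m_1|\le\delta\exp(dN\tau)\le1$ for large $n$. The Kullback–Leibler divergence between the two samples is $1/(2\sigma^2)$. So, under one of the two hypotheses, any estimator errs by at least $\delta/2$ with probability bounded away from zero. By Jensen's inequality, $\mathcal R\ge\mathsf E\min[1,\{\hat m(\mathbf 0)-m(\mathbf 0)\}^2]\ge c\delta^2$. □
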